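\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Exact Network Representation:\\ Zero Error with a Fixed Number of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when networks of a fixed size, with an activation function independent of the target, represent every continuous function exactly. We first construct a bounded activation function, continuous and computable at every irrational number, with which $d+2$ neurons represent every $f\in C([0,1]^d)$. A variant that is continuous almost everywhere needs only $d+1$ neurons. Both counts are optimal: $d+1$ among all activation functions, and $d+2$ among those with countably many discontinuities. We then prove a dichotomy for an arbitrary Borel activation function. If its graph is covered by countably many compact sets with countable vertical sections, as is true of all continuous, monotone, and piecewise elementary functions, then networks of all sizes represent only a meager subset of $C([0,1]^d)$. Otherwise, two neurons with this activation function, together with $d+4$ neurons whose activation function has only jump discontinuities, represent all of $C([0,1]^d)$. Finally, we show that the number two cannot be lowered.
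\end{abstract}

\section{Introduction}

Approximation theory for neural networks usually trades accuracy against size. For specially designed activation functions this trade-off disappears, and one architecture approximates every continuous function as well as we please. The parameters must still be changed whenever the tolerance is. In this paper, we show that the tolerance can be removed altogether, find the least number of neurons needed, and identify the irregularity that the activation function must have.

\subsection{Main Results}

\citet{SYZ} combined a triangular wave and the softsign function into a continuous activation function, called EUAF. They proved that EUAF networks of width $36d(2d+1)$ and depth $11$ are dense in $C([0,1]^d)$, and that one more layer gives zero error for classification functions with rational labels. Their Section~1.1 records an open problem with two parts. Is there a simple, computable, target-independent activation function for which networks with $O(d)$ neurons are dense in $C([0,1]^d)$? Can such networks even exhaust this space? The second part is our subject.

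A $\varrho$-activated network with widths $(N_1,\dots,N_L)$ is a function
\[
\phi=\mathcal{L}_L\circ\varrho\circ\mathcal{L}_{L-1}\circ\cdots\circ\varrho\circ\mathcal{L}_0,
\]
where $\mathcal{L}_i:\R^{N_i}\to\R^{N_{i+1}}$ is affine, $N_0=d$, $N_{L+1}=1$, and $\varrho:\R\to\R$ acts on each entry. It has $N_1+\dots+N_L$ neurons. In an $\calA$-activated network, each neuron takes its activation function from a family $\calA$.

Let $\scrH_d(\varrho,N)$ be the set of functions on $[0,1]^d$ realized by $\varrho$-activated networks with at most $N$ neurons. The literal equality $\scrH_d(\varrho,N)=C([0,1]^d)$ would force $\varrho$ to be continuous, which Theorem~\ref{thm:lower} below rules out. The question is therefore whether
\begin{equation}\label{eq:exact}
C([0,1]^d)\subseteq\scrH_d(\varrho,N).
\end{equation}

Our activation functions are made of three digit operations. For a positive integer $k$, let $\mathrm{bit}_p(k)=\lfloor k/2^p\rfloor \bmod 2$, and define $\nu(k)\ge1$ by requiring $k/2^{\nu(k)-1}$ to be an odd integer. For $t\in\R$, let
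\[
e_k(t)=\lfloor k!\,t\rfloor \bmod k
\qquad\text{and}\qquad
\bar e_k(t)=\begin{cases}e_k(t)&\text{if } e_k(t)\le3,\\ 0&\text{otherwise.}\end{cases}
\]
Thus $e_k(t)$ is the $k$-th digit of $t$ in the factorial number system. Let $z_1(t),z_2(t),\dots$ be the nonzero terms, in order, of the sequence of base-$5$ digits $\lfloor5^kt\rfloor\bmod5$, $k\ge1$. This list may be finite or empty. Put
\[
\psi(t)=4\sum_{k\ge1}\frac{\mathrm{bit}_{\lfloor\nu(k)t\rfloor}(k)}{k!}\quad(t\ge1),\qquad
\mu(t)=\sum_{k\ge1}\frac{\bar e_k(t)}{5^k},\qquad
\zeta(t)=\sum_{\ell}\frac{z_\ell(t)-2}{2^\ell},
\]
and define
\[
\varrho_1(t)=\begin{cases}\psi(t)&\text{for }t\ge1,\\ \mu(t)&\text{for }0\le t<1,\\ \zeta(t)&\text{for }t<0,\end{cases}
\qquad\qquad
\varrho_2(t)=\begin{cases}\psi(t)&\text{for }t\ge1,\\ \zeta(\mu(t))&\text{for }t<1.\end{cases}
\]
Both functions are bounded, and neither depends on $d$.

\begin{theorem}\label{thm:upper}
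The function $\varrho_1$ is continuous at every irrational number, and $\varrho_2$ is continuous almost everywhere. Let $f\in C([0,1]^d)$ and $M>0$ satisfy $|f|\le M$. Then there exists $b\in[0,1)$ such that, for every $\bmx\in[0,1]^d$,
\[
f(\bmx)=M\varrho_1\bigg(\varrho_1\Big(b+\sum_{j=1}^d\varrho_1(x_j+4j)\Big)-1\bigg)
=M\varrho_2\Big(b+\sum_{j=1}^d\varrho_2(x_j+4j)\Big).
\]
In particular, both $\scrH_d(\varrho_1,d+2)$ and $\scrH_d(\varrho_2,d+1)$ contain $C([0,1]^d)$.
\end{theorem}

\begin{remark*}
Apart from the output scale $M$, only the bias $b$ depends on $f$. By the Tietze extension theorem, the same networks exactly represent classification functions with arbitrary real labels on finitely many disjoint closed subsets of the cube.
\end{remark*}

Our second result shows that both neuron counts are optimal, and that dense discontinuities cannot be avoided.

\begin{theorem}\label{thm:lower}
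Let $\varrho:\R\to\R$ be any function satisfying \eqref{eq:exact}, and let $D$ be its set of discontinuity points. Then
\begin{enumerate}[(i)]
\item $D$ is dense in some open interval;
\item $N\ge d+1$;
\item $N\ge d+2$ if $D$ is countable.
\end{enumerate}
\end{theorem}

Dense discontinuities alone are not enough. Call a compact set $K\subseteq\R^2$ \textbf{thin} if every vertical section $\{y:(t,y)\in K\}$ is countable. Call a function $\R\to\R$ \textbf{countably branched} if countably many thin sets cover its graph. This class contains the following functions.
\begin{itemize}
\item Every \textbf{regulated} function, that is, every function with finite one-sided limits at all points. The closure of its graph over a compact interval has at most three points in each section. Continuous functions and monotone functions are regulated.
\item Every $\varrho$ for which there are countably many continuous functions $g_i$, with $\sigma$-compact domains, such that each value $\varrho(t)$ equals some $g_i(t)$. This covers every finite formula in continuous elementary functions, the floor function, and arbitrary case distinctions: freeze the outcome of each floor and each test.
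\end{itemize}
Our third result shows that this class is the only obstruction, once a regulated partner is allowed.

\begin{theorem}\label{thm:dichotomy}
Let $\varrho:\R\to\R$ be a Borel function.
\begin{enumerate}[(i)]
\item Suppose $\varrho$ is countably branched, and let $\calA\ni\varrho$ be any countable family of countably branched functions. Then, for every $d$, the continuous functions realized by $\calA$-activated networks of all sizes form a meager subset of $C([0,1]^d)$.
\item Suppose $\varrho$ is not countably branched. Then there is a bounded regulated function $\tau$ such that, for every $d$, each $f\in C([0,1]^d)$ is realized by a network with widths $(d,2,2,2)$ whose third layer is activated by $\varrho$ and whose other layers are activated by $\tau$.
\end{enumerate}
\end{theorem}

Part~(ii) applies to functions that were not designed to decode anything. For example, let $q_1,q_2,\dots$ enumerate $\Q$, and consider the classical condensation of singularities
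\[
H(t)=\sum_{k\ge1}2^{-k}\sin\frac1{t-q_k},
\]
where the $k$-th term is $0$ at $t=q_k$. This example also shows that part~(ii) needs two $\varrho$-activated neurons.

\begin{theorem}\label{thm:two}
The function $H$ is not countably branched. However, for every regulated $\tau$ and every $d$, some $f\in C([0,1]^d)$ is not realized by any $\{\tau,H\}$-activated network, of any size, in which at most one neuron is activated by $H$.
\end{theorem}

\subsection{Related Work}

Fixed-size universal approximation begins with \citet{MP}, who stored a dense sequence of functions in the graph of the activation function. \citet{GI} made such an activation function computable, and \citet{Yar} and \citet{SYZ} found elementary ones. \citet{MMY} lowered the number of distinct EUAF parameters to $O(d)$.

The closest result to ours is due to \citet{CWW}. They obtain arbitrary accuracy with widths $(d,1)$ and a piecewise constant activation function, by storing a finite table of values in one bias. They also prove that $d+1$ neurons are necessary when $d\ge2$ and the activation function is locally integrable, which gives Theorem~\ref{thm:lower}(ii) in that case. Theorem~\ref{thm:upper} reaches zero error with the same widths. All activation functions constructed in the papers above are countably branched. By Theorem~\ref{thm:dichotomy}(i), none of them represents every continuous function at any size.

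Exact representations are known when an activation function may depend on the target. This is the setting of the superposition theorem of \citet{Kol}, and of its versions in \citet{SH} and \citet{Ism}. The digit interleaving used in \citet{SH} also makes it easy to see that \emph{some} function satisfies \eqref{eq:exact}: interleave $\bmx$ with a real code for $f$, and let the activation function evaluate the code. That observation does not say how regular the activation function can be, or which functions can serve. In the other direction, it is folklore that a continuous activation function generates a $\sigma$-compact, hence meager, set of functions; see \citet{PRV} for related topological properties of network spaces. That argument does not apply to functions with dense jumps.

Theorem~\ref{thm:dichotomy} is in the spirit of the dichotomies for Baire class one functions in \citet{Sol98} and \citet{CM}, which concern decompositions into continuous pieces. Its proof starts from the kernel construction used for covering analytic sets by closed sets \citep{Sol94}. Its use of two alternating summands is modeled on the decomposition of a real number into two Liouville numbers by \citet{Erd}.

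\subsection{Computability}\label{sec:comp}

The function $\varrho_1$ is computable in the same sense as the floor function. It can be evaluated to any precision at a rational number given as a fraction, and at an irrational number given by arbitrarily good approximations. Indeed, finitely many floors determine each of the three series up to any prescribed error. Moreover, if all coordinates of $\bmx$ are irrational, then every neuron of our $\varrho_1$-activated network receives an irrational input. The whole forward pass then avoids the discontinuities of $\varrho_1$.

The two stricter readings of ``computable'' make the open problem unsolvable. A function computable on all of $\R$ in the sense of computable analysis is continuous \citep{Wei}. A function evaluated by a terminating program with exact elementary operations, floors, and tests belongs to the second class listed above. Theorem~\ref{thm:dichotomy}(i) excludes both. Our results concern representation only: the bias $b$ carries infinitely many digits, and we make no claim about training.

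Section~\ref{sec:ideas} fixes notation and states the auxiliary results. Assuming these, we prove Theorems~\ref{thm:upper} and~\ref{thm:lower} in Section~\ref{sec:12} and Theorems~\ref{thm:dichotomy} and~\ref{thm:two} in Section~\ref{sec:34}. The auxiliary results are proved in Section~\ref{sec:aux}, and Section~\ref{sec:conclusion} concludes.

\section{Notations and Proof Ideas}\label{sec:ideas}

\subsection{Notations}

\begin{itemize}
\item We write $\N=\{0,1,2,\dots\}$ and $\N^+=\N\setminus\{0\}$. Countable sets may be finite.
\item For $n\in\N^+$, an \textbf{$n$-cell} is a set $\{\bmx\in[0,1]^d:\lfloor nx_j\rfloor=i_j\text{ for all }j\}$ with $i_1,\dots,i_d\in\{0,\dots,n\}$. The $n$-cells partition the cube, and they refine the $m$-cells if $m$ divides $n$. An \textbf{$n$-step function} is a function constant on each $n$-cell.
\item We put $\Psi(\bmx)=\sum_{j=1}^d\psi(x_j+4j)$.
\item The \textbf{oscillation} of a function on a set is the diameter of the image of that set.
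\item A set is \textbf{meager} if it is a countable union of nowhere dense sets. Spaces of continuous functions carry the maximum norm.
\item A \textbf{Cantor set} is a homeomorphic copy of $\{0,1\}^{\N}$.
\end{itemize}
We use the standard fact that a function is regulated if and only if, on each compact interval, it is a uniform limit of step functions with finitely many breakpoints.

\subsection{Key Ideas}

For Theorem~\ref{thm:upper}, the digits of $b$ hold an infinite table in which each entry belongs to a cell. Adding $\Psi(\bmx)$ spoils exactly the entries whose cells do not contain $\bmx$.

\begin{proposition}\label{prop:address}
There are pairwise disjoint infinite arithmetic progressions $A(n,Q)\subseteq\N^+$, one for each $n\in\N^+$ and each $n$-cell $Q$, with the following property. Let $c_k\in\{0,1,2,3\}$ vanish for $k$ outside these progressions, and let $b=\sum_kc_k/k!$. Then, for every $\bmx\in[0,1]^d$, we have $0\le b\le b+\Psi(\bmx)<1$ and
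\[
\bar e_k\big(b+\Psi(\bmx)\big)=
\begin{cases}c_k&\text{if $k\in A(n,Q)$ for some $(n,Q)$ with $\bmx\in Q$},\\ 0&\text{otherwise.}\end{cases}
\]
\end{proposition}

The function $\mu$ erases the spoiled entries, and $\zeta$ closes the gaps between those that remain. Only the last operation fails to be regulated.

The lower bounds rest on the fact that graphs from a large set of continuous functions accumulate on vertical segments.

\begin{lemma}\label{lem:sweep}
Suppose the union of $\scrF_1,\scrF_2,\ldots\subseteq C([0,1])$ is not meager. Then there are $g\in C([0,1])$, $\eta>0$, and a sequence $(f_n)$ in a single $\scrF_i$ such that
\begin{equation}\label{eq:sweep}
\text{if $0<x<1$ and $|z-g(x)|\le\eta$, then $f_n(x_n)\to z$ for some sequence $x_n\to x$.}
\end{equation}
\end{lemma}

Property \eqref{eq:sweep} passes to subsequences. Countably branched activation functions cannot produce such segments, which leads to the next statement.

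\begin{proposition}\label{prop:meager}
Let $\calA$ be a countable family of countably branched functions. The functions in $C([0,1])$ that agree with an $\calA$-activated network on some nonempty open interval form a meager set.
\end{proposition}

Conversely, an uncountable vertical section in the closure of the graph of $\varrho$ acts as an amplifier. Near it, arbitrarily small changes of the input select among a whole interval of outputs, after a fixed continuous map $h$ is applied. If $\varrho$ is not countably branched, this can be repeated indefinitely.

\begin{proposition}\label{prop:tree}
Let $\varrho$ be Borel and not countably branched. There exist $R>0$, a bounded $h\in C(\R)$, and a set of nodes with an initial node $s_0$ and a relation ``$s'$ follows $s$''. Each node $s$ carries a number $t_s$ and a nonempty open interval $J_s$, and the following hold.
\begin{enumerate}[(a)]
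\item For every node $s$, every $v\in J_s$, and every $\delta>0$, some node $s'$ following $s$ satisfies $|t_{s'}-t_s|<\delta$ and $J_{s'}\subseteq(v-\delta,v+\delta)$.
\item If each node in $s_0,s_1,s_2,\dots$ follows the previous one, then $t_{s_\ell}$ converges to a number $t$ with $|\varrho(t)|\le R$, and $\sup_{v\in J_{s_\ell}}|v-h(\varrho(t))|\to0$.
\end{enumerate}
\end{proposition}

The interval $J_{s'}$ in (a) may be far too short to absorb the error that remains. We therefore use two neurons in turn, so that each absorbs the error left by the other.

\section{Detailed Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:12}

\subsection{Proof of Theorem~\ref{thm:upper}}

\step{1}{Verify the continuity statements.}
The series for $\psi$ and $\mu$ converge uniformly, and their terms are step functions with locally finitely many breakpoints, all rational. Hence $\psi$ and $\mu$ are regulated and continuous at the irrationals. An irrational $t$ has infinitely many nonzero base-$5$ digits, and each digit is constant near $t$. Thus each $z_\ell$ is defined and constant near $t$, so $\zeta$ is continuous at $t$. This proves the claim for $\varrho_1$.

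The base-$5$ digits of $\mu(t)$ are the numbers $\bar e_k(t)$. By the same reasoning, $\zeta\circ\mu$ is continuous at every irrational $t$ with $e_k(t)=1$ for infinitely many $k$. Under Lebesgue measure on $[0,1)$, the digits $e_k$ are independent, and $e_k=1$ has probability $1/k$ for $k\ge2$. The Borel--Cantelli lemma and periodicity give the claim for $\varrho_2$.

\step{2}{Expand $f$ in digits that are step functions.}
We may assume $M=1$. We construct integers $n_\ell$ and $n_\ell$-step functions $g_\ell$ with values in $\{-1,0,1\}$ such that the remainders
\[
r_0=f,\qquad r_\ell=2r_{\ell-1}-g_\ell
\]
satisfy $|r_\ell|\le1$. Put $n_0=1$. At stage $\ell$, the function $2r_{\ell-1}-2^\ell f$ is an $n_{\ell-1}$-step function. By uniform continuity, there is a multiple $n_\ell$ of $n_{\ell-1}$ such that $2r_{\ell-1}$ has oscillation at most $1$ on each $n_\ell$-cell. Its values on that cell lie in one of $[-2,0]$, $[-1,1]$, and $[0,2]$. Let $g_\ell$ equal the midpoint of that interval on the cell. Then $|r_\ell|\le1$, and consequently
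\[
f=\sum_{\ell\ge1}2^{-\ell}g_\ell.
\]

\step{3}{Store the digits in the bias.}
For each $\ell$ and each $n_\ell$-cell $Q$, choose $k(\ell,Q)\in A(n_\ell,Q)$. Make these choices in order of increasing $\ell$, each time taking a number more than twice the previous one. Let $c_{k(\ell,Q)}$ be the value of $g_\ell+2$ on $Q$, let all other $c_k$ be $0$, and put $b=\sum_kc_k/k!$.

Fix $\bmx$ and let $u=b+\Psi(\bmx)$. Exactly one $n_\ell$-cell contains $\bmx$ for each $\ell$. By Proposition~\ref{prop:address}, the nonzero terms of $(\bar e_k(u))_k$ are therefore $g_1(\bmx)+2,\ g_2(\bmx)+2,\dots$, in this order. They are the nonzero base-$5$ digits of $\mu(u)$. Since $\zeta$ has period $1$,
\[
\zeta(\mu(u)-1)=\zeta(\mu(u))=\sum_{\ell\ge1}2^{-\ell}g_\ell(\bmx)=f(\bmx).
\]
We have $x_j+4j\ge1$, $0\le u<1$, and $\mu(u)-1<0$. Each neuron thus uses the intended branch of $\varrho_1$ or $\varrho_2$, and both formulas follow. \qed

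\medskip
The number $u$ has infinitely many nonzero factorial digits, and $\mu(u)$ has infinitely many nonzero base-$5$ digits with unbounded gaps. Both are irrational, as claimed in Section~\ref{sec:comp}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\step{1}{Reduce to one variable.}
We use the kernel of the first layer, as in \citet{MMY} and \citet{CWW}. Let $f\in C([0,1])$ be nonconstant, and let $\bm{c}$ be the center of the cube. By \eqref{eq:exact}, a network with at most $N$ neurons realizes $f(2\|\bmx-\bm{c}\|_\infty)$. Choose $\bm{v}$ with $\|\bm{v}\|_\infty=1/2$ orthogonal to the weight vectors of $\min\{N_1,d-1\}$ first-layer neurons. On the segment $\bm{c}+t\bm{v}$, $0\le t\le1$, these neurons are constant and the network equals $f(t)$. Hence $N_1\ge d$. Absorbing the constant neurons into biases, we conclude that
\begin{equation}\label{eq:one}
\scrH_1(\varrho,N-d+1)\text{ contains every nonconstant }f\in C([0,1]).
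\end{equation}
The nonconstant functions form a nonempty open set, which is not meager.

\step{2}{Prove (i).}
Suppose $D$ is nowhere dense, and let $U=\R\setminus\overline D$. Let $\widetilde\varrho$ equal $\varrho$ on $U$ and $0$ elsewhere. Since $U$ is open and $\varrho$ is continuous on it, $\widetilde\varrho$ is countably branched.

Take any $\varrho$-activated network on $[0,1]$ and visit its neurons in order. We maintain a nonempty open interval on which all visited neurons are continuous. The input of the next neuron is then continuous on this interval. If it is constant, so is the neuron. Otherwise its range contains an interval and meets $U$, and we pass to a subinterval on which the input stays in $U$.

On the final interval, every neuron is constant or has its input in $U$. After the constant neurons are absorbed into biases, the network agrees there with a $\widetilde\varrho$-activated network. Proposition~\ref{prop:meager} now contradicts \eqref{eq:one}.

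\step{3}{Prove (ii) and (iii).}
Suppose $N\le d+1$. By \eqref{eq:one}, every nonconstant $f\in C([0,1])$ has one of the forms
\begin{align*}
\text{(A)}\quad& c\,\varrho(wx+b)+c_0,\\
\text{(B)}\quad& c\,\varrho(wx+b)+c'\varrho(w'x+b')+c_0,\\
\text{(C)}\quad& c\,\varrho\big(a\,\varrho(wx+b)+b'\big)+c_0,
\end{align*}
where the weights $a,c,c',w,w'$ are nonzero. Only (A) occurs if $N\le d$. Sort these functions into countably many classes by their form and by an integer $m$ such that, in absolute value, all parameters are at most $m$ and all weights are at least $1/m$.

Lemma~\ref{lem:sweep} gives a sequence $(f_n)$ in one class that satisfies \eqref{eq:sweep}. Passing to a subsequence, we may assume that the parameters $w_n,b_n,\dots$ converge to limits $w,b,\dots$, and the limiting weights are nonzero. We claim that
\begin{equation}\label{eq:hit}
\text{at every $x\in(0,1)$, some neuron of the limiting network has its input in $D$.}
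\end{equation}
Otherwise the network would be jointly continuous in its parameters and its input at that point. Then $f_n(x_n)$ would have the same limit for all sequences $x_n\to x$, contrary to \eqref{eq:sweep}.

In case (A), the point $w/2+b$ lies in the interior of $w_n[0,1]+b_n$ for large $n$. Since $f_n$ is continuous and $c_n,w_n\ne0$, the function $\varrho$ is continuous on that interior. This contradicts \eqref{eq:hit} at $x=1/2$ and proves (ii).

Now let $D$ be countable. In case (B), only countably many $x$ satisfy $wx+b\in D$ or $w'x+b'\in D$, which contradicts \eqref{eq:hit}. In case (C), let $I=\{wx+b:0<x<1\}$. By \eqref{eq:hit}, each $t\in I$ satisfies $t\in D$ or $a\varrho(t)+b'\in D$. Hence $\varrho(I)$ is countable. For large $n$ we have $w_n[\frac13,\frac23]+b_n\subseteq I$, so $f_n$ takes countably many values on $[\frac13,\frac23]$. Being continuous, it is constant there. This contradicts \eqref{eq:sweep} at $x=1/2$ and proves (iii). \qed

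\section{Detailed Proofs of Theorems~\ref{thm:dichotomy} and~\ref{thm:two}}\label{sec:34}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Restriction to an edge of the cube is a bounded linear surjection $C([0,1]^d)\to C([0,1])$. It is therefore open, and preimages of meager sets are meager. Part~(i) thus follows from Proposition~\ref{prop:meager}.

For part~(ii), we first show that regulated neurons can sum any series of step functions that decays fast enough. Define the bounded regulated function
\[
\lambda(t)=\sum_{k:\,e_k(t)=1}k^{-2}-\sum_{k:\,e_k(t)=2}k^{-2}.
\]

\begin{lemma}\label{lem:flat}
For each $d$ there are positive numbers $\delta_1,\delta_2,\dots$ with the following property. If $\Delta_n$ is an $n$-step function with $|\Delta_n|\le\delta_n$ for each $n$, then some $b$ satisfies $0\le b+\Psi<1$ and $\lambda(b+\Psi)=\sum_n\Delta_n$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
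Let $a_1>a_2>\cdots$ be the numbers $k^{-2}$ with $k\in A(n,Q)$. The terms have order $i^{-2}$ and the tails have order $i^{-1}$. After discarding finitely many terms, we thus have $a_i\le\sum_{j>i}a_j$ for all $i$. Let $\delta(n,Q)$ be the sum of the remaining terms. Every number in $[0,\delta(n,Q)]$ is a subsum, because the greedy algorithm keeps its remainder below the current tail. Put $\delta_n=\min_Q\delta(n,Q)$.

For each $(n,Q)$, write the value of $|\Delta_n|$ on $Q$ as such a subsum. For the indices $k$ used, set $c_k=1$ if $\Delta_n>0$ on $Q$ and $c_k=2$ if $\Delta_n<0$ on $Q$. Set all other $c_k$ to $0$. The progressions are disjoint, so these choices do not conflict. Proposition~\ref{prop:address} and absolute convergence give the claim.
\end{proof}

Take the objects of Proposition~\ref{prop:tree}, and let $f\in C([0,1]^d)$. After an invertible affine change of the output, we may assume $f([0,1]^d)\subseteq J_{s_0}+J_{s_0}$.

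\step{1}{Refine two families of nodes alternately.}
We construct integers $1=n_0<n_1<\cdots$, each dividing the next. At stage $\ell$, each $n_\ell$-cell $Q$ carries two nodes $s^1(Q)$ and $s^2(Q)$ such that
\begin{equation}\label{eq:invariant}
f(\overline Q)\subseteq J_{s^1(Q)}+J_{s^2(Q)}.
\end{equation}
At stage $0$, all nodes equal $s_0$. Odd stages change the first node and even stages change the second. By symmetry, it is enough to describe an odd stage $\ell$.

Let $Q$ be an $n_{\ell-1}$-cell. By \eqref{eq:invariant}, the open intervals $v+J_{s^2(Q)}$ with $v\in J_{s^1(Q)}$ cover the compact set $f(\overline Q)$. We apply the Lebesgue number lemma to these finitely many covers and use the uniform continuity of $f$. This gives a proper multiple $n_\ell$ of $n_{\ell-1}$ such that, for every $Q$ and every $n_\ell$-cell $Q'\subseteq Q$,
\[
f(\overline{Q'})\subseteq v+J_{s^2(Q)}\qquad\text{for some }v=v(Q')\in J_{s^1(Q)}.
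\]
Now that $n_\ell$ is fixed, choose $0<\delta\le\delta_{n_\ell}$ so small that this inclusion persists when $v$ is replaced by any point of $(v-\delta,v+\delta)$. This is possible by compactness. Proposition~\ref{prop:tree}(a) provides a node $s^1(Q')$ following $s^1(Q)$ with
\begin{equation}\label{eq:increment}
|t_{s^1(Q')}-t_{s^1(Q)}|<\delta_{n_\ell}
\qquad\text{and}\qquad
J_{s^1(Q')}\subseteq(v-\delta,v+\delta).
\end{equation}
Put $s^2(Q')=s^2(Q)$. Since $J_{s^1(Q')}$ is nonempty, \eqref{eq:invariant} holds for $Q'$.

\step{2}{Pass to the limit.}
Fix $\bmx$ and $i\in\{1,2\}$. The successive $i$-th nodes of the cells containing $\bmx$, with the idle stages omitted, form a sequence as in Proposition~\ref{prop:tree}(b). Let $t^i(\bmx)$ be the resulting limit. Then $|\varrho(t^i(\bmx))|\le R$, and \eqref{eq:invariant} yields
\[
f(\bmx)=h\big(\varrho(t^1(\bmx))\big)+h\big(\varrho(t^2(\bmx))\big).
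\]
By \eqref{eq:increment}, the function $t^i-t_{s_0}$ is a sum of $n_\ell$-step functions bounded by $\delta_{n_\ell}$, one for each $\ell\ge1$ with $\ell\equiv i\pmod 2$. The $n_\ell$ are distinct, so Lemma~\ref{lem:flat} gives $b_i$ with $0\le b_i+\Psi<1$ and $t^i=t_{s_0}+\lambda(b_i+\Psi)$.

\step{3}{Assemble the network.}
Let $\tau(t)$ equal $\psi(t)$ for $t\ge1$, $\lambda(t)$ for $0\le t<1$, and $h(t+R+1)$ for $t<0$. This function is bounded and regulated, and it depends on neither $f$ nor $d$. By Step~2,
\[
f(\bmx)=\sum_{i=1}^2\tau\bigg(\varrho\Big(t_{s_0}+\tau\Big(b_i+\sum_{j=1}^d\tau(x_j+4j)\Big)\Big)-R-1\bigg).
\]
The right-hand side is a network with widths $(d,2,2,2)$ of the required kind. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Suppose countably many compact sets cover the graph of $H$. By the Baire category theorem, one of them, say $K$, contains $(t,H(t))$ for a dense set of $t$ in an open interval $I$. Since $H$ is continuous at the irrationals, $K$ contains $(t,H(t))$ for all irrational $t\in I$. Take $q_k\in I$. The sum of all terms of $H$ except the $k$-th is continuous at $q_k$, so $K$ contains a vertical segment of length $2^{1-k}$ above $q_k$. Hence $H$ is not countably branched.

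For the second claim, restriction to an edge lets us assume $d=1$. By adding an unused neuron, we may assume that exactly one neuron is activated by $H$. Write $p(x)$ for its input. Let $\mathcal C_j$ be the class of such networks with at most $j$ neurons and all parameters in $[-j,j]$. In these networks, all neuron inputs lie in a compact interval $I_j$ depending only on $j$ and $\tau$. Put $\eta_j=2^{-j^2}$.

\step{1}{Find sets on which the networks vary little.}
We construct sets $T_j\subseteq\R$ and numbers $\omega_j>0$ with two properties.
\begin{enumerate}[(P1)]
\item Every real number belongs to infinitely many $T_j$.
\item For each $\phi\in\mathcal C_j$ and each interval $I\subseteq[0,1]$ of length at most $\omega_j$, the set $\{x\in I:p(x)\in T_j\}$ splits into at most $3^j$ parts on which $\phi$ has oscillation at most $\eta_{j+1}$.
\end{enumerate}
Number the neurons $1,\dots,N$ layer by layer, and let $r$ be the index of the one activated by $H$. For each $j$ and each pair $r\le N\le j$, we choose positive tolerances $\kappa_N\ge\kappa_{N-1}\ge\dots\ge\kappa_0$, starting from $\kappa_N=\eta_{j+1}/j^2$.

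For $i\ne r$, we require that every subset of $I_j$ of diameter at most $j^2\kappa_{i-1}$ splits into three parts on which $\tau$ has oscillation at most $\kappa_i$. To achieve this, approximate $\tau$ on $I_j$ within $\kappa_i/2$ by a step function, and make $j^2\kappa_{i-1}$ smaller than all gaps between its breakpoints. This rule determines $\kappa_N,\dots,\kappa_r$.

Next choose integers $1\le m_1<m_2<\cdots$ such that $2^{2-m_j}\le\kappa_r$ for all pairs $r\le N\le j$. Let $\gamma_j$ be one third of the least distance between two of $q_1,\dots,q_{m_{j+1}}$, and put
\[
T_j=\R\setminus\bigcup_{k\le m_j}\{t:0<|t-q_k|<\gamma_j\}.
\]
Suppose $t\notin T_j$ for all large $j$, so that $0<|t-q_{k(j)}|<\gamma_j$ for some $k(j)\le m_j$. Then $|q_{k(j)}-q_{k(j+1)}|<2\gamma_j$, which forces $k(j)=k(j+1)$. This is impossible because $\gamma_j\to0$, and (P1) follows.

The set $T_j$ is closed, and $q_1,\dots,q_{m_j}$ are isolated in it. The sum of the first $m_j$ terms of $H$ is therefore uniformly continuous on $T_j\cap I_j$. The remaining sum has oscillation at most $2^{1-m_j}\le\kappa_r/2$. Hence we can choose $\kappa_{r-1}$ so that $H$ has oscillation at most $\kappa_r$ on subsets of $T_j\cap I_j$ of diameter at most $j^2\kappa_{r-1}$. Choose the remaining tolerances by the rule for $i\ne r$, and let $\omega_j$ be the least $\kappa_0$ over all pairs $(r,N)$.

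If $x$ and the first $i-1$ neurons have oscillation at most $\kappa_{i-1}$ on a set, then the input of neuron $i$ has oscillation at most $j^2\kappa_{i-1}$ there. Starting from $\{x\in I:p(x)\in T_j\}$ and splitting into at most three parts at each neuron, we obtain (P2).

\step{2}{Construct a target that varies at every scale.}
Let $\sigma_1(t)$ be the distance from $t$ to the nearest even integer, and put
\[
f(x)=\sum_{j\ge1}\eta_j\,\sigma_1(n_jx).
\]
Here the integer $n_j\ge1/\omega_j$ is so large that the sum of the earlier terms has oscillation at most $\eta_{j+1}$ on intervals of length $1/n_j$. The sum of the later terms has oscillation at most $2\eta_{j+1}$.

Suppose a network in $\mathcal C_{j_0}$ realizes $f$. For $j\ge j_0$, let $B_j=\{x\in[0,1]:p(x)\in T_j\}$. On each interval $I=[a/n_j,(a+1)/n_j]$ with $a\in\{0,\dots,n_j-1\}$, the $j$-th term of $f$ is affine with slope $\pm\eta_jn_j$. If $x$ and $x'$ lie in one of the parts of $B_j\cap I$ given by (P2), then
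\[
\eta_jn_j|x-x'|\le\eta_{j+1}+\eta_{j+1}+2\eta_{j+1}.
\]
Summing over the parts and the $n_j$ intervals, we find that $B_j$ has outer measure at most
\[
3^j\cdot4\eta_{j+1}/\eta_j=2\,(3/4)^j.
\]
Thus $\bigcup_{j\ge J}B_j$ has outer measure less than $1$ for large $J$. By (P1), however, this union is all of $[0,1]$, a contradiction. \qed

\section{Proofs of the Auxiliary Results}\label{sec:aux}

\subsection{Proof of Proposition~\ref{prop:address}}

For the $n$-cell $Q$ with indices $i_1,\dots,i_d$, let $A(n,Q)$ consist of the integers
\[
k=2^{n-1}+\sum_{j=1}^d\ \sum_{0\le i\le n,\ i\ne i_j}2^{4jn+i}+m\,2^{(4d+1)n+1},\qquad m\in\N.
\]
The exponents in the first two terms are distinct and at most $(4d+1)n$. Such a $k$ therefore satisfies $k\ge16$ and $\nu(k)=n$. Moreover, for $1\le j\le d$ and $0\le i\le n$, we have $\mathrm{bit}_{4jn+i}(k)=0$ if and only if $i=i_j$. Thus $k$ determines $n$ and $Q$, and the progressions are disjoint.

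Fix $\bmx$, and for every $k\ge1$ put
\[
r_k=\sum_{j=1}^d\mathrm{bit}_{\lfloor\nu(k)(x_j+4j)\rfloor}(k),\qquad a_k=c_k+4r_k.
\]
Then $u=b+\Psi(\bmx)=\sum_ka_k/k!$. Since $\lfloor n(x_j+4j)\rfloor=4jn+\lfloor nx_j\rfloor$, an index $k\in A(n,Q)$ has $r_k=0$ if and only if $\bmx\in Q$.

We check that no carries occur. If $r_k\ge1$, then some $j\ge r_k$ contributes to $r_k$, so $k$ has a nonzero bit at a position at least $4r_k$. Hence $k\ge16^{r_k}\ge4r_k+5$. It follows that $a_k=0$ for $k<16$ and $a_k\le k-2$ for $k\ge16$. The identity $\sum_{i>k}(i-1)/i!=1/k!$ now gives $u<1$ and $e_k(u)=a_k$ for all $k$. Finally, $\bar e_k(u)=c_k$ if $r_k=0$, and $\bar e_k(u)=0$ otherwise. \qed

\subsection{Proofs of Lemma~\ref{lem:sweep} and Proposition~\ref{prop:meager}}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
The closure of some $\scrF_i$ contains a closed ball, with center $g$ and radius $\eta>0$. Choose $f_n\in\scrF_i$ within $1/n$ of the function $g(x)+\eta\sin(nx)$. Given $x$ and $z$, for large $n$ there is $x_n\in[0,1]$ within $2\pi/n$ of $x$ such that $\eta\sin(nx_n)=z-g(x)$. Then $f_n(x_n)\to z$.
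\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:meager}]
Let $\mathcal K$ be a countable family of thin sets covering the graphs of all members of $\calA$. Fix an architecture with $N$ neurons, numbered layer by layer. Let $\theta$ denote its parameters and $y=(y_1,\dots,y_N)$ the neuron values. The input $p_i(\theta,x,y_1,\dots,y_{i-1})$ of neuron $i$ and the network output $p_{N+1}(\theta,x,y)$ are polynomials.

For $m\in\N^+$ and $K_1,\dots,K_N\in\mathcal K$, consider the compact set of triples $(\theta,x,y)$ satisfying
\[
\|\theta\|_\infty\le m,\qquad 0\le x\le1,\qquad
\big(p_i(\theta,x,y_1,\dots,y_{i-1}),\,y_i\big)\in K_i\quad\text{for }i=1,\dots,N.
\]
Let $\Lambda$ be its image under $(\theta,x,y)\mapsto(\theta,x,p_{N+1}(\theta,x,y))$. For fixed $(\theta,x)$, there are countably many choices of $y_1$, then countably many of $y_2$, and so on. Hence $\Lambda$ is compact and every section $\{z:(\theta,x,z)\in\Lambda\}$ is countable. Only countably many sets $\Lambda$ arise from all architectures together.

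For a nonempty open interval $I\subseteq(0,1)$ with rational endpoints, let $\scrF(\Lambda,I)$ be the set of $f\in C([0,1])$ for which some $\theta$ satisfies $(\theta,x,f(x))\in\Lambda$ for all $x\in I$. Suppose $f$ agrees on an interval with a network with parameters $\theta$. That interval is covered by the countably many closed sets $\{x:(\theta,x,f(x))\in\Lambda\}$. By the Baire category theorem, $f$ belongs to some $\scrF(\Lambda,I)$.

Suppose the union of the sets $\scrF(\Lambda,I)$ is not meager. By Lemma~\ref{lem:sweep}, one of them contains a sequence $(f_n)$ satisfying \eqref{eq:sweep}. We may assume that the corresponding parameters $\theta_n$ converge to some $\theta$. Fix $x\in I$. For each $z$ with $|z-g(x)|\le\eta$, the points $(\theta_n,x_n,f_n(x_n))$ eventually lie in $\Lambda$ and converge to $(\theta,x,z)$. The section of $\Lambda$ at $(\theta,x)$ therefore contains an interval, although it is countable.
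\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}

We use three classical facts \citep[Sections~12 and~13]{Kec}. The graph of a Borel function $\R\to\R$ is a Borel set. Every nonempty Borel subset of a Polish space is a continuous image of $\N^\N$. Every uncountable Borel subset of a Polish space contains a Cantor set. The function $h$ comes from the following lemma.

\begin{lemma}\label{lem:h}
For any uncountable compact sets $P_1,P_2,\ldots\subseteq\R$, there is a bounded $h\in C(\R)$ such that every $h(P_i)$ contains a nonempty open interval.
\end{lemma}

\begin{proof}
Each $P_i$ contains a Cantor set and so carries a nonatomic probability measure $m_i$. Put $m=\sum_i2^{-i}m_i$. We first choose pairwise disjoint $m$-null Cantor sets $C_i\subseteq P_i$ by induction. The Borel set $P_i\setminus(C_1\cup\dots\cup C_{i-1})$ has $m_i$-measure $1$, so it is uncountable and contains a Cantor set. That set splits into uncountably many disjoint Cantor sets, one of which is $m$-null and serves as $C_i$.

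Put $h_0=0$. Given $h_{i-1}\in C(\R)$, shrink $C_i$ to a Cantor set on which $|h_{i-1}-v_i|\le2^{-i}$ for some $v_i\in\R$. Choose a continuous surjection $g_i:C_i\to[v_i,v_i+2^{-i}]$. By the Tietze extension theorem, there is $h_i\in C(\R)$ with
\[
h_i=g_i\text{ on }C_i,\qquad h_i=h_{i-1}\text{ on }C_1\cup\dots\cup C_{i-1},\qquad |h_i-h_{i-1}|\le2^{1-i}\text{ on }\R.
\]
The uniform limit $h$ is bounded and continuous, and it equals $g_i$ on each $C_i$.
\end{proof}

\step{1}{Remove the countably branched part of the graph.}
Call a subset of $\R^2$ small if countably many thin sets cover it. Let $\pi$ be a continuous map from $\N^\N$ onto the graph of $\varrho$. Let $O$ be the union of all open subsets of $\N^\N$ with small image, and put $Z=\N^\N\setminus O$. Countably many of these open sets already cover $O$, so $\pi(O)$ is small. The graph is not small, so the closed set $Z$ is nonempty.

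If an open set $V$ meets $Z$, then $\pi(V\cap Z)$ is not small. Otherwise $\pi(V)\subseteq\pi(V\cap Z)\cup\pi(O)$ would be small, and $V$ would lie in $O$.

\step{2}{Define the nodes.}
For a finite string $s$ of natural numbers, let $Z_s$ be the set of elements of $Z$ beginning with $s$. By continuity, there are a string $s_0$ and $R>0$ such that $Z_{s_0}\ne\emptyset$ and $\pi(Z_{s_0})\subseteq[-R,R]^2$. The nodes are the strings $s$ that begin with $s_0$ and satisfy $Z_s\ne\emptyset$. A node follows $s$ if it properly extends $s$.

For each node $s$, the closure $K_s$ of $\pi(Z_s)$ is compact, and by Step~1 it is not thin. Hence there are $t_s\in\R$ and an uncountable compact set $P_s$ with
\[
\{t_s\}\times P_s\subseteq K_s.
\]
There are countably many nodes, so Lemma~\ref{lem:h} gives $h$ and nonempty open intervals $J_s\subseteq h(P_s)$.

\step{3}{Verify (a) and (b).}
For (a), write $v=h(y)$ with $y\in P_s$. The open set
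\[
W=\{(t,y'):|t-t_s|<\delta,\ |h(y')-v|<\delta\}
\]
contains the point $(t_s,y)$ of $K_s$, so it contains $\pi(z)$ for some $z\in Z_s$. By continuity, a sufficiently long initial segment $s'$ of $z$ follows $s$ and satisfies $K_{s'}\subseteq W$. Then $\{t_{s'}\}\times P_{s'}\subseteq W$, which gives (a).

For (b), the strings $s_\ell$ are initial segments of a single $z\in\N^\N$. Since $Z$ is closed, $z\in Z_{s_0}$. Write $\pi(z)=(t,\varrho(t))$, so that $|\varrho(t)|\le R$. Every neighborhood of this point contains $K_{s_\ell}$, and hence $\{t_{s_\ell}\}\times P_{s_\ell}$, for all large $\ell$. As $h$ is continuous and $J_{s_\ell}\subseteq h(P_{s_\ell})$, both limits in (b) follow. \qed

\section{Conclusion}\label{sec:conclusion}

Fixed-size universal approximation can be improved to exact representation of all of $C([0,1]^d)$. In layered networks, the least number of neurons is $d+1$, and it is $d+2$ if the activation function may have only countably many discontinuities. No continuous, monotone, or piecewise elementary activation function achieves this at any size. A Borel function achieves it with a regulated partner exactly when it is not countably branched. It is then needed in only two neurons, and in general two are necessary.

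We have not characterized the functions that satisfy \eqref{eq:exact} without a partner. Theorems~\ref{thm:lower}(i) and~\ref{thm:dichotomy}(i) give two necessary conditions. The function $H$ meets both, and we do not know whether it suffices on its own.

\end{document}
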